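# On the limits of maximum depth classification

Claude

*Autonomous unpublished manuscript*

**Abstract** A maximum depth classifier scores an observation against each class, using the training sample of that class alone, and selects the larger score. We study the cost of this design when the score is arbitrary. For two classes in $\mathbb R^d$ separated by a hyperplane, with $n$ training observations each, the maximum margin rule has error rate at most $(d+1)/(n+1)$. We show that for $d\ge3$, every maximum score classifier has worst-case error rate at least of order $1/\log n$. For $d\ge4$, if the classifier is deterministic or uses boundedly many random bits, this error rate is at least $1/8$ for every $n$. This answers in the negative a question of Goldberg (2006) on learning hyperplanes beyond the plane. A constant lower bound persists, in a sufficiently large fixed dimension, when each class supplies a fixed number of scores and a rule from a fixed semi-algebraic family is fitted to them using both samples. For normal populations with an unknown common dispersion matrix and bounded Mahalanobis separation, maximum score classifiers need of the order of $d^2$ observations in the worst case, while linear discriminant analysis needs of the order of $d$.

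**Keywords** Bayes risk · Data depth · DD-plot · Generative classifier · Linear separability · Location shift model · Misclassification rate · Ramsey's theorem

## 1 Introduction

Data depth measures how central a point is in a multivariate data cloud, and it leads to a simple method of classification: assign the point to the class in which it lies deepest (see Ghosh and Chaudhuri 2005). Dutta and Ghosh (2012) developed this method for projection depth (see, e.g., Zuo and Serfling 2000). They proved its Bayes risk consistency for unimodal elliptic populations that differ only in location. For other elliptic populations, they proposed a modified classifier, which converts each depth into a density estimate, and a multi-scale version of it. Other proposals use localized depths (Dutta et al. 2016) or fit a separating curve to the plot of the two depths, called the DD-plot (Li et al. 2012).

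All these methods begin by examining the classes one at a time. Dutta and Ghosh (2012, Sect. 2.1) noticed a consequence of this in their simulations. Their classifier could not exploit the equality of the two scatter matrices, while its competitors could pool the samples. One may ask whether a better depth function would remove the handicap. More generally, can a sufficiently well designed score, computed separately for each class, do what a jointly trained classifier does?

There is some evidence in favor. Density estimates are scores of this kind, and plug-in classifiers attain optimal rates in many smoothness models (see, e.g., Yang 1999; Audibert and Tsybakov 2007). Goldberg (2006) formulated the question within probably approximately correct (PAC) learning. He constructed successful scores for several problems, including linearly separable classes in the plane, and left the case of hyperplanes in higher dimensions open. Long et al. (2007) showed that separate training can fail on a specially designed family of distributions. As far as we know, the question for hyperplanes has remained unanswered.

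In Sect. 2, we show that no choice of scores learns hyperplanes in $\mathbb R^3$ from polynomially many observations, and that in $\mathbb R^4$ no number of observations gives a distribution-free guarantee. Section 3 extends the second result to classifiers whose final stage is fitted to both samples. In Sect. 4, we return to the location shift model and find the cost of being unable to pool. The results require no continuity, convexity, invariance or computability of the scores. All proofs are given in the Appendix.

## 2 Maximum score classifiers

Consider two classes with equal priors and distributions $F_1,F_2$ on $\mathbb R^d$. Let $S_1,S_2$ be independent training samples of size $n$ from them. For a classifier $\phi$, let $e_j$ be the probability that a new observation from $F_j$ is misclassified, and let $\Delta(\phi)=(e_1+e_2)/2$ be its error rate. These probabilities include the randomness of the training samples.

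A *maximum score classifier* has the form

$$
\phi(\mathbf x)=\arg\max_{j\in\{1,2\}} s_j(\mathbf x,S_j),
$$

where $s_1,s_2$ are measurable real-valued functions. They may be different, and they may depend on $n$ and $d$. They may also depend on a common random *seed*, independent of the data. Ties go to a class that is fixed or determined by the seed. We call the seed *finite* if it takes finitely many values, which includes the deterministic case.

Every maximum depth classifier is of this form. So are quadratic discriminant analysis, kernel discriminant analysis with bandwidths chosen within each class, and any other rule that compares separately estimated densities. The $(2r-1)$-nearest neighbor rule is also included, since it compares the distances from $\mathbf x$ to its $r$th nearest neighbors in $S_1$ and $S_2$.

Let $\mathcal L_d$ be the set of pairs $(F_1,F_2)$ that have densities and whose supports are compact and strictly separated by a hyperplane. On $\mathcal L_d$ the Bayes risk is zero. The maximum margin hyperplane has at most $d+1$ essential support vectors, so the leave-one-out argument (see, e.g., Vapnik 1998) bounds its error rate by $(d+1)/(n+1)$ throughout $\mathcal L_d$.

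**Theorem 1** *For $d\ge3$ and $n\ge1$, every maximum score classifier $\phi$, with any seed, satisfies*

$$
\sup_{\mathcal L_d}\Delta(\phi)\ \ge\ \frac1{150\log_2(n+1)} .
$$

To guarantee an error rate $\epsilon$, such a classifier therefore needs at least $2^{1/(150\epsilon)}-1$ observations per class. Together with the planar algorithm of Goldberg (2006), this shows that hyperplanes can be learned by separate scores, from a number of observations polynomial in $1/\epsilon$, exactly when $d\le2$.

The proof rests on the transitivity of comparisons between numbers. Around a single point $\mathbf x$, we arrange a cycle of $O(\log n)$ data clouds. Any two neighbors look like training samples from a separable pair in which $\mathbf x$ belongs to the later one. The scores cannot increase all the way around the cycle.

With one more dimension, the worst-case error rate does not tend to zero at all. This holds for a larger family of rules. We say that $\phi$ *uses $k$ scores of the first class* if

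$$
\phi(\mathbf x)=1\quad\Longleftrightarrow\quad \mathbf s(\mathbf x,S_1)\in B(\mathbf x,S_2).
$$

Here $\mathbf s$ takes values in $\mathbb R^k$, and each $B(\mathbf x,S_2)$ is a Boolean combination of at most $q$ polynomial inequalities of degree at most $q$. The number $q$ is arbitrary and may depend on $n$ and $d$. The polynomials may depend on $(\mathbf x,S_2)$ in any way that leaves $\phi$ measurable, and both $\mathbf s$ and $B$ may depend on a seed. For a maximum score classifier, $k=1$ and $B$ is a half-line.

**Theorem 2** *Let $d\ge2$ and $n\ge1$. If $\phi$ uses $k$ scores of the first class and has a finite seed, then*

$$
\sup_{\mathcal L_d}\Delta(\phi)\ \ge\ \frac14\left(1-\frac{k}{\lfloor d/2\rfloor}\right).
$$

*In particular, for $d\ge4$, every maximum score classifier with a finite seed has $\sup_{\mathcal L_d}\Delta(\phi)\ge1/8$, whatever the sample size.*

Thus half-spaces in $\mathbb R^4$, a class of VC dimension five, cannot be PAC learned by such classifiers, even with unlimited computation. More generally, a distribution-free guarantee requires at least $\lfloor d/2\rfloor$ scores of the first class, even if the whole second sample is available.

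In the proof, the data lie near a product of $\lfloor d/2\rfloor$ parabolas. On one of them, one class occupies a short arc and the other class avoids that arc. Ramsey's theorem supplies a grid on which the classifier responds only to the orderings of the observations along the parabolas. A counting argument then shows that $k$ scores can follow the interleaving of the two samples on at most $k$ parabolas.

Ramsey's theorem was used in a similar way by Alon et al. (2019) for private learning. The counting step adapts a standard argument from model theory that relates dp-rank to VC density (see, e.g., Aschenbrenner et al. 2016).

## 3 Modified and multi-scale classifiers

The modified classifier of Dutta and Ghosh (2012) chooses a cut-off and a bandwidth by cross-validation. Their multi-scale classifier also chooses weights for the bandwidths. These choices involve both samples, so they are not covered by Sect. 2.

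To allow for them, let each class supply a measurable vector of scores $\mathbf s_j(\mathbf x,S_j)\in\mathbb R^k$. Let $\{B_t:t\in\mathbb R^p\}$ be a family of subsets of $\mathbb R^{2k}$ such that $\{(t,\mathbf w):\mathbf w\in B_t\}$ is semi-algebraic. Such a family has finite VC dimension, and we let $v\ge1$ be an upper bound for it. A *fitted score classifier* is given by

$$
\phi(\mathbf x)=1\quad\Longleftrightarrow\quad\big(\mathbf s_1(\mathbf x,S_1),\mathbf s_2(\mathbf x,S_2)\big)\in B_{\hat t},
$$

where $\hat t$ is any measurable function of both training samples. The scores and $\hat t$ may depend on a seed.

This includes the DD-classifier with a polynomial boundary of bounded degree, for any depth. It also includes the modified and the multi-scale classifiers, for any depth, provided that each class uses a list of $k$ bandwidths determined by its own sample. Indeed, if $r_{jh}$ is the density score of class $j$ at the $h$th bandwidth, both rules have the form

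$$
\sum_{h=1}^k w_h\,\frac{r_{1h}}{r_{1h}+c_h r_{2h}}>\frac12 ,
$$

which is semi-algebraic in the scores and in the fitted constants $w_h,c_h$.

**Theorem 3** *Let $K\ge1$ and $m\ge v$ be integers, and let $d\ge m(2K+1)$. For every $n\ge1$, every fitted score classifier with a finite seed satisfies*

$$
\sup_{\mathcal L_d}\Delta(\phi)\ \ge\ \frac14\left(1-\frac kK-\sqrt{\frac{2v\log(em/v)}{m}}\right).
$$

For any $\gamma>0$, the bound is at least $1/4-\gamma$ once $d\ge C_\gamma kv$, where $C_\gamma$ depends only on $\gamma$. This dimension does not depend on $n$. The proof applies even if $\hat t$ is chosen with knowledge of $F_1$ and $F_2$, so the failure is not due to cross-validation.

## 4 The normal location shift model

The distributions used above vary on widely different scales. We now show that separate scoring is also costly for homoscedastic normal populations, where maximum depth classifiers are consistent in fixed dimension.

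For $D>0$ and $1\le\kappa\le\infty$, let $\mathcal N_d(D,\kappa)$ consist of the pairs $N(\boldsymbol\mu_1,\boldsymbol\Sigma)$, $N(\boldsymbol\mu_2,\boldsymbol\Sigma)$ for which $\boldsymbol\Sigma$ is nonsingular with condition number at most $\kappa$, and the Mahalanobis distance between the means lies in $[D,2D]$. On this class, the Bayes risk $\Delta_B$ is at most $\Phi(-D/2)$.

**Theorem 4** *Fix $D>0$.*

*(a) There is a constant $C$, depending only on $D$, such that for all $n,d,\kappa$, every maximum score classifier, with any seed, satisfies*

$$
\sup_{\mathcal N_d(D,\kappa)}\Delta(\phi)\ \ge\ \frac12-C\left(\frac{\sqrt{n+d}}{d}+\kappa^{-1/4}\right).
$$

*(b) If $n/d^2\to\infty$, the maximum Mahalanobis depth classifier based on class-wise sample moments satisfies $\sup_{\mathcal N_d(D,\infty)}(\Delta-\Delta_B)\to0$. The same holds for linear discriminant analysis (LDA) if $n/d\to\infty$.*

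Part (b) reflects the classical sample size requirements of quadratic and linear rules (see, e.g., Fukunaga and Hayes 1989). We include it to show that the order $d^2$ in part (a) is sharp. When $d\ll n\ll d^2$, LDA approaches the Bayes risk uniformly on $\mathcal N_d(D,\infty)$, while the worst-case error rate of every maximum score classifier is asymptotically no better than that of a coin toss. If the condition number is bounded by a sufficiently large constant, the worst-case excess risk of these classifiers still stays away from zero. So the inability to use a common scatter matrix is shared by all depth functions.

The proof approximates the problem by that of detecting a correlation of order $\sqrt{n+d}/d$ between two vectors held separately by the two classes. The device of conditioning on common normal variables to reach a nearly independent pair is taken from Hadar et al. (2019).

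## 5 Concluding remarks

Much work on depth-based classification has sought a better depth function. The results here identify limits that no such choice can remove. They do not apply to methods that compute depth from the pooled sample, such as that of Paindaveine and Van Bever (2015).

All our lower bounds concern the worst case, and the unfavorable pair depends on $n$ and on the classifier. They are therefore compatible with consistency at each fixed pair of distributions. The pairs in Theorems 1–3 are not elliptic, and their margins are very small. Theorem 3 gives no conclusion in fixed dimension if $k$ or $v$ grows with $n$, and Theorem 4 does not cover a jointly fitted cut-off. We do not know whether the worst-case error rate can tend to zero in $\mathbb R^3$, or whether Theorems 2 and 3 hold for arbitrary seeds.

## Appendix: Proofs

We write $[N]=\{1,\ldots,N\}$. Distances between probability laws are total variation distances.

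**Proof of Theorem 1** We take $d=3$. For larger $d$, give every point below additional independent uniform coordinates. Put $e^*=\sup_{\mathcal L_d}\max(e_1,e_2)$, so that $e^*\le2\sup_{\mathcal L_d}\Delta(\phi)$.

Let $L$ be the smallest odd integer with $2^L\ge3n(n+1)$. Fix $0<\eta<1/2$ and $M>2/\eta$, and put $\theta=M^{-2L-3}$. Terms written $o(1)$ tend to zero as $M\to\infty$ with $n$ and $\eta$ fixed.

Let $G$ be the uniform law on the annulus $\{z\in\mathbb R^2:1-\eta\le\|z\|\le1\}$. For a point $Z^*$ of the annulus, let $G^*$ be $G$ conditioned on the half-plane $\{z:z'Z^*/\|Z^*\|\le1-2\eta\}$. This half-plane is disjoint from the closed disc of radius $2/M$ about $Z^*$. Its complement has $G$-measure at most $\arccos(1-2\eta)/\pi\le\sqrt\eta$. Hence samples of size $n$ from $G$ and $G^*$ have laws within $n\sqrt\eta$ of each other.

Index the three coordinates modulo 3. For $i\in[3]$ and $0\le l\le L$, let $A_{i,l}$ be the linear map that sends $(z,w)\in\mathbb R^2\times\mathbb R$ to the vector whose coordinates $i-1$, $i$ and $i+1$ are

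$$
M^{-1-l}z_1,\qquad w,\qquad M^{-L-2-l}z_2,
$$

respectively. Direct substitution gives

$$
A_{i,l}(z,w)=A_{i,l-1}(z/M,w),\qquad
A_{i+1,0}(z,\theta u)=A_{i,L}\big((z_2,u)/M,\ z_1/M\big). \tag{1}
$$

*Step 1: a cycle of clouds.* Let $\mathbf x$ be uniform on $[0,M]^3$. Independently for each $i$, draw $U_1,\ldots,U_{2^L},V_0$ uniformly from $[0,1]$, and put $W_0=U_1+\theta V_0$. The cloud $(i,l)$ consists of the points

$$
\mathbf x+A_{i,l}\big(Z_a-Z_0,\ U_{J_a}+\theta V_a-W_0\big),\qquad a\in[n]. \tag{2}
$$

Here $Z_0,\ldots,Z_n$ have law $G$, the $J_a$ are uniform on $[2^l]$, and $V_1,\ldots,V_n$ are uniform on $[0,1]$. These variables are independent and are drawn afresh for each cloud.

Arrange the clouds in the cyclic order

$$
(1,0),\ldots,(1,L),(2,0),\ldots,(2,L),(3,0),\ldots,(3,L).
$$

Their number is even, so we can assign them alternately to the two classes. Of two consecutive clouds, call the earlier one *outer* and the later one *inner*. Say that the link between them *fails* if $\phi$, trained on these two clouds, does not assign $\mathbf x$ to the class of the inner one. The same seed is used for all links.

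If no link failed, the scores would be nondecreasing around the cycle and strictly increasing at every second link. Hence at least one link always fails.

*Step 2: the link from $(i,l-1)$ to $(i,l)$.* Draw $\mathbf c$ uniformly from $[0,M]^3$, $Z^*$ from $G$, and $U_1,\ldots,U_{2^l}$ as above. Given these variables, define

$$
F_{\rm in}=\text{law of }\ \mathbf c+A_{i,l}(Z,\ U_J+\theta V),
$$

$$
F_{\rm out}=\text{law of }\ \mathbf c+A_{i,l-1}(\tilde Z-Z^*,\ U_{\tilde J}+\theta V),
$$

where $Z\sim G$, $\tilde Z\sim G^*$, and $J,\tilde J,V$ are uniform on $[2^l]$, $[2^{l-1}]$, $[0,1]$, all independently. By (1) and the choice of the half-plane, this pair belongs to $\mathcal L_3$.

Draw training samples from this pair, and a test point $\mathbf x=\mathbf c+A_{i,l}(Z_0,U_{J_0}+\theta V_0)$ from $F_{\rm in}$. The event $J_0\le2^{l-1}$ has probability $1/2$. Conditionally on it, $\mathbf x$ is misclassified with probability at most $2e^*$. By exchangeability of $U_1,\ldots,U_{2^{l-1}}$, the conditional law of the test point and the two samples is the same as when $J_0=1$.

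In this conditional experiment, replace $G^*$ by $G$ in the outer sample, at a cost of at most $n\sqrt\eta$. By (1), both samples now have the form (2), except that $Z^*+Z_0/M$ appears in the outer sample in place of an independent variable with law $G$. Translation is continuous in $L_1$, so this exception costs $o(1)$.

Finally, the differences between the sample points and $\mathbf x$ do not involve $\mathbf c$, and $\mathbf x-\mathbf c$ is bounded uniformly in $M$. Replacing $\mathbf x$ by an independent uniform point of $[0,M]^3$, while keeping these differences, costs another $o(1)$. Thus the link fails with probability at most $2e^*+n\sqrt\eta+o(1)$.

*Step 3: the link from $(i,L)$ to $(i+1,0)$.* Let $H$ be the law of $U+\theta V$ for independent uniform $U,V$. Draw $\mathbf c$ and $Z^*$ as before, and $W^*$ from $H$. With $W\sim H$, define

$$
F_{\rm in}=\text{law of }\ \mathbf c+A_{i+1,0}(Z,\theta V),\qquad
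F_{\rm out}=\text{law of }\ \mathbf c+A_{i,L}(\tilde Z-Z^*,\ W-W^*).
$$

By (1), each point in the support of $F_{\rm in}$ equals $\mathbf c+A_{i,L}(\zeta,\omega)$ with $\|\zeta\|\le2/M$ and $|\omega|\le1/M$. So this pair also belongs to $\mathcal L_3$, and a test point $\mathbf x$ from $F_{\rm in}$ is misclassified with probability at most $e^*$.

The outer sample consists of the points

$$
\mathbf x+A_{i,L}\big(\tilde Z_a-(Z^*+\zeta),\ W_a-(W^*+\omega)\big).
$$

Replace $G^*$ by $G$, then replace $(Z^*+\zeta,W^*+\omega)$ by an independent pair with law $G\otimes H$, and then treat $\mathbf x$ as in Step 2. The total cost is at most $n\sqrt\eta+o(1)$.

The resulting law is that of $\mathbf x$ and the two clouds of Step 1, conditioned on $1,J_1,\ldots,J_n$ being distinct in the cloud $(i,L)$. This condition is violated with probability at most $n(n+1)/2^{L+1}\le1/6$. Hence the link fails with probability at most $e^*+1/6+n\sqrt\eta+o(1)$.

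*Step 4: summation.* Add the bounds over all links, let $M\to\infty$, and then let $\eta\to0$. This gives $1\le(6L+3)e^*+1/2$, so $\sup_{\mathcal L_d}\Delta(\phi)\ge1/(24L+12)$. Since $L\le2\log_2(n+1)+3.6$, the theorem follows. □

The next lemma concerns integer arrays. Suppose there are $Q$ coordinate axes. A *configuration* $(x,A,B)$ consists of a point $x\in[R]^Q$ and two lists $A,B$ of $n$ points of $[R]^Q$. It is *generic* if its $2n+1$ entries on each axis are distinct. Its *pattern* is then the list of the $Q$ linear orders of these entries. We denote by $\tau$ and $\tau'$ the restrictions of the pattern to $(x,A)$ and to $(x,B)$.

A function $\Gamma(x,A,B)$ has *growth* $(C,h)$, where $h$ is a positive integer, if for every $x$, every $r\ge1$ and all $B_1,\ldots,B_r$, the vector

$$
\big(\Gamma(x,A,B_1),\ldots,\Gamma(x,A,B_r)\big)
$$

takes at most $Cr^h$ values as $A$ varies.

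**Lemma 1** *Given $Q,n,C,h,g$ and $N$, there is an $R$ with the following property. Consider any $g$ functions of configurations, each with growth $(C,h)$ and with at most $g$ values. There are sets $T_1,\ldots,T_Q\subset[R]$ of size $N$, and for each of these functions $\Gamma$ and each $\tau$ a set $I(\Gamma,\tau)$ of at most $h$ axes, such that on generic configurations with points in $\prod_iT_i$, the value of $\Gamma$ is determined by $\tau$, $\tau'$ and the orders on the axes in $I(\Gamma,\tau)$.*

**Proof of Lemma 1** We may take $N$ as large as we wish, and pass to subsets at the end.

Split each subset of $[R]$ of size $Q(2n+1)$ into $Q$ consecutive groups of size $2n+1$, one for each axis. Every pattern determines a configuration with these entries. Color the subset by the table of values of all $g$ functions at all patterns. The number of colors does not depend on $R$. By Ramsey's theorem, for large $R$ there is a set of size $QN$ all of whose subsets of size $Q(2n+1)$ have the same color. Split it into consecutive sets $T_1,\ldots,T_Q$. On generic configurations from these sets, each $\Gamma$ depends only on the pattern.

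Fix $\Gamma$ and $\tau$. Call an entry of $A$ *sensitive* if there are two patterns extending $\tau$ that give different values of $\Gamma$ and differ only by the exchange of this entry with an adjacent entry of $B$ on its axis. We claim that at most $h$ entries are sensitive.

Suppose there are $h+1$ of them, and choose an integer $P$ with $P^{h+1}>C\{(h+1)P\}^h$. In each $T_i$, reserve a window of $2P$ consecutive elements for each of the $n+1$ entries of $(x,A)$, in the order prescribed by $\tau$. Leave $n$ free elements before, between and after the windows.

For $z\in[P]^{h+1}$, define $A(z)$ by placing the $p$th sensitive entry at position $2z_p$ of its window. Place all other entries of $(x,A)$ at the first positions of their windows.

For $p\in[h+1]$ and $r\in[P-1]$, define $B^{p,r}$ from the two patterns that make the $p$th entry sensitive. Put the exchanged entry of $B$ at position $2r+1$ of the window of that sensitive entry. Put all other entries of $B$ at free elements, in the order common to the two patterns.

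The configuration $(x,A(z),B^{p,r})$ has one of the two patterns if $z_p\le r$, and the other if $z_p>r$. So the values $\Gamma(x,A(z),B^{p,r})$ determine $z$. This gives $P^{h+1}$ distinct vectors of length at most $(h+1)P$, contrary to the growth condition. The claim follows.

Let $I(\Gamma,\tau)$ consist of the axes that contain a sensitive entry. Two orders on an axis with the same restrictions to $(x,A)$ and $(x,B)$ are connected by exchanges of adjacent entries, one from $A$ and one from $B$. On an axis outside $I(\Gamma,\tau)$, no such exchange alters $\Gamma$. □

For a function of test points $\mathbf x_1,\ldots,\mathbf x_m$ and samples $S_1,S_2$ in $\mathbb R^d$, we define growth in the same way, with $x=(\mathbf x_1,\ldots,\mathbf x_m)$, $A=S_1$ and $B=S_2$.

**Lemma 2** *Suppose that $d\ge m(2K+1)$, or that $m=1$ and $d\ge2K$. Let $\Gamma(\mathbf x_1,\ldots,\mathbf x_m,S_1,S_2)$ be measurable, take finitely many values, and have growth $(C,h)$, for each value of a finite seed. For every $\epsilon>0$, there are random labels $y=(y_1,\ldots,y_m)$ and random distributions $F_{j,b}$ such that the mixtures $F_j=m^{-1}\sum_{b=1}^mF_{j,b}$ always form a pair in $\mathcal L_d$, and the following holds.*

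*Given the labels and the distributions, draw $S_j$ from $F_j$ and $\mathbf x_b$ from $F_{y_b,b}$, all independently. Then the law of $(y,\Gamma)$ is within $\epsilon$ of a law of the form*

$$
\big(y,\ \Psi(W,(y_b)_{b\in E})\big),
$$

*where $y$ is uniform on $\{1,2\}^m$ and independent of $W$, the set $E\subset[m]$ is a function of $W$ with $\mathbb E|E|\le h/K$, and $\Psi$ takes values in the range of $\Gamma$.*

**Proof of Lemma 2** Take $Q=mK$ axes, divided into $m$ blocks of $K$ axes. Let $N$ be large. Let $R$ be given by Lemma 1 for sets of size $N^2$, with $g$ at least the number of values of $\Gamma$ and at least $m^{2n}$ times the number of values of the seed.

*The embedding.* For $z\in[R]^Q$ and $b\in[m]$, define a point $\iota_b(z)\in\mathbb R^d$ as follows. Its $b$th group of $2K+1$ coordinates consists of $1$ and the numbers $z_i,z_i^2$ for the axes $i$ of block $b$. Its other coordinates are zero. When $m=1$, omit the coordinate $1$.

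Choose in each block an axis $i_b$, a sign, and half-integers $a_b<a_b'$ in $[0,R+1]$. There is an affine function on $\mathbb R^d$ whose value at $\iota_b(z)$ is

$$
\pm(z_{i_b}-a_b)(a_b'-z_{i_b}) \tag{3}
$$

for all $b$ and $z$, with the chosen signs. There are finitely many choices, and none of the values (3) is zero. Hence, for some $\rho>0$, moving the points by at most $2\rho$ changes none of their signs.

Move each of the finitely many embedded points by an independent uniform vector in the ball of radius $\rho$. By the Lebesgue density theorem, almost every point of $(\mathbb R^d)^{m+2n}$ is a density point of the level set of $\Gamma$ that contains it. So we can fix the perturbations in such a way that every tuple of $m+2n$ distinct embedded points has this property, for every value of the seed. From now on, $\iota_b(z)$ denotes the perturbed point.

Fix a value of the seed and an assignment of a block to each of the $2n$ training observations. Then $\Gamma$ becomes a function of a configuration $(x,A,B)$: the test points are $\iota_1(x),\ldots,\iota_m(x)$, and a member $z$ of $A$ or $B$ with assigned block $b$ represents $\iota_b(z)$. These functions have growth $(C,h)$. Apply Lemma 1 to all of them to obtain sets $T_i$ of size $N^2$.

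*The distributions.* Divide each $T_i$ into $N$ runs of $N$ consecutive elements. Independently for each block $b$, select uniformly an axis $i_b$ of the block, a label $y_b$, and a run of $T_{i_b}$.

An array $z$ of class $j$ has independent entries. On an unselected axis $i$, its entry is uniform on $T_i$. On the axis $i_b$, its entry is uniform on the selected run if $j=y_b$, and uniform on the rest of $T_{i_b}$ otherwise.

Let $F_{j,b}$ be the law of $\iota_b(z)$ plus an independent uniform vector in the ball of radius $\rho'<\rho$. A function of the form (3) strictly separates the supports of $F_1$ and $F_2$, so the pair belongs to $\mathcal L_d$.

The training samples are generated from lists $A,B$ of such arrays and independent uniform block assignments. The test points are generated from one array $x$, whose entries are uniform on the selected runs and on the unselected sets $T_i$. By the choice of the perturbations, on generic configurations the added vectors change $\Gamma$ with probability tending to zero as $\rho'\to0$.

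*The pattern.* As $N\to\infty$, the configuration is generic with probability tending to one. The joint law of the selected axes, the labels and the pattern converges, at a rate that does not depend on the sets $T_i$. In the limit, given the selected axes and the labels, the orders on different axes are independent, and the order on an unselected axis is uniform.

On the axis $i_b$, the entries of class $y_b$ and the entry of $x$ form a contiguous group, and they are uniformly ordered within it. The rank of this group among the $n$ other entries is binomial with a uniformly distributed success probability, and is therefore uniform. Thus the restrictions of this order to $(x,A)$ and $(x,B)$ are independent uniform orders, *for either value of $y_b$*. Together with $y_b$, they determine the whole order on that axis.

Let $W$ consist of the seed, the block assignments, the selected axes, $\tau$, $\tau'$ and the orders on the unselected axes. In the limit law, $y$ is independent of $W$. Moreover, the selected axes are independent of the triple formed by the seed, the block assignments and $\tau$. This triple determines the set $I$ of Lemma 1. Hence $E=\{b:i_b\in I\}$ satisfies $\mathbb E|E|\le h/K$.

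By Lemma 1, $\Gamma$ is a function of $W$ and $(y_b)_{b\in E}$. Choosing first $N$ large and then $\rho'$ small completes the proof. □

We use the following bound (see Pollack and Roy 1993). For fixed $k$ and $q$, the signs in $\{-,0,+\}$ of $r$ polynomials of degree at most $q$ on $\mathbb R^k$ form at most $C_{k,q}\,r^k$ different vectors.

**Proof of Theorem 2** Take $\Gamma$ to be the decision of $\phi$. Fix the seed, the point $\mathbf x$ and $r$ choices of $S_2$. The $r$ decisions are determined by the signs of at most $qr$ polynomials at $\mathbf s(\mathbf x,S_1)\in\mathbb R^k$. So $\Gamma$ has growth $(C,k)$ for some $C$.

Apply Lemma 2 with $m=1$ and $K=\lfloor d/2\rfloor$. In the approximating law, $E$ is empty with probability at least $1-k/K$. Given such a value of $W$, the decision differs from $y_1$ with probability $1/2$. Therefore

$$
2\sup_{\mathcal L_d}\Delta(\phi)\ \ge\ P(\Gamma\ne y_1)\ \ge\ \frac12\left(1-\frac kK\right)-\epsilon .
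$$

Let $\epsilon\to0$. □

**Proof of Theorem 3** Let $\Gamma$ be the set of labelings of $\mathbf x_1,\ldots,\mathbf x_m$ obtained as $t$ varies. By Sauer's lemma (see, e.g., Devroye et al. 1996), $|\Gamma|\le(em/v)^v$.

By the Tarski–Seidenberg theorem, the condition that a given labeling belongs to $\Gamma$ is semi-algebraic in the $2km$ scores of the test points. So $\Gamma$ is determined by the signs of a fixed finite list of polynomials in these scores. Only $km$ of the scores depend on $S_1$. Hence $\Gamma$ is measurable and has growth $(C,km)$ for some $C$.

Apply Lemma 2. In the approximating law, condition on $W$ and $(y_b)_{b\in E}$. The set $\Psi$ is then fixed, and the remaining labels are independent and uniform. Hoeffding's lemma gives

$$
\mathbb E\max_{\sigma\in\Psi}\sum_{b\notin E}\Big(I\{\sigma_b=y_b\}-\frac12\Big)\le\sqrt{\frac{mv\log(em/v)}2}.
$$

In the actual experiment, the labeling given by $\phi$ belongs to $\Gamma$. Its expected number of mistakes is therefore at least

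$$
\frac12\Big(m-\frac{km}K\Big)-\sqrt{\frac{mv\log(em/v)}2}-m\epsilon .
$$

Each $F_{y_b,b}$ has weight $1/(2m)$ in the error rate, so this expected number is at most $2m\sup_{\mathcal L_d}\Delta(\phi)$. Divide by $2m$ and let $\epsilon\to0$. □

**Lemma 3** *Under $P_r$, let $X,Y$ be jointly normal vectors, each standard normal, with cross-covariance matrix $rO$, where $O$ is orthogonal and $|r|\le1/2$. For all measurable real functions $f,g$,*

$$
\big|P_r\{f(X)>g(Y)\}-P_0\{f(X)>g(Y)\}\big|\le C|r|,
$$

*where $C$ is an absolute constant. The same holds with $\ge$ in place of $>$.*

**Proof of Lemma 3** We may absorb $O$ into $g$. Add one coordinate to both vectors, and use the new coordinate of $X$ to break ties in $f(X)$. This gives a uniform variable $U$, a function of $X$, such that $f(X)=F^{-1}(U)$ almost surely, where $F$ is the distribution function of $f(X)$. The event in question is then $\{U>F(g(Y))\}$.

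Put $U_j=2^{-j}\lfloor2^jU\rfloor$ and $E_j=\{U_j>F(g(Y))\}$. These events increase from $E_0=\emptyset$ to the required event. Given $Y$, at most one value of $U_j$ lies in $E_j\setminus E_{j-1}$. Hence $P_0(E_j\setminus E_{j-1})\le2^{-j}$.

The hypercontractive inequality of Nelson (1973) states that $\|\mathbb E_r(\psi(X)\mid Y)\|_2\le\|\psi(X)\|_{1+r^2}$. Apply it to the indicators of the $2^j$ values of $U_j$. The likelihood ratio of $(U_j,Y)$ then has second moment under $P_0$ at most

$$
4^j\,2^{-2j/(1+r^2)}\le4^{jr^2}.
$$

By the Cauchy–Schwarz inequality, the difference to be bounded is at most

$$
\sum_{j\ge1}2^{-j/2}(4^{jr^2}-1)^{1/2}\ \le\ |r|\sum_{j\ge1}(j\log4)^{1/2}\,2^{-j/4}.
$$

The last assertion follows by taking complements and exchanging $X$ and $Y$. □

**Proof of Theorem 4** (a) Constants $C$ may depend on $D$. By enlarging $C$, we may assume that $d$ and $\kappa$ are large. The case $\kappa=\infty$ follows by a limit.

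*A prior.* Put $p=\lfloor d/2\rfloor$ and $q=d-p$. Let an observation from class $j$ be $(\mathbf u,\mathbf v)$, where

$$
\mathbf u\sim N_q(\mathbf 0,\mathbf I),\qquad
\mathbf v=\boldsymbol\nu_j+\mathbf B\mathbf u+\boldsymbol\xi,
$$

and $\boldsymbol\xi\sim N_p(\mathbf 0,\mathbf I)$ is independent of $\mathbf u$. The two classes have a common dispersion matrix with condition number at most $(1+\|\mathbf B\|)^4$. Their Mahalanobis distance is $\|\boldsymbol\nu_1-\boldsymbol\nu_2\|$.

Put $\lambda=\kappa^{1/4}/4$ and $s=3D/(2\sqrt p)$. Independently, give $\mathbf B$ independent $N(0,\lambda^2/q)$ entries, and take

$$
\boldsymbol\nu_1\sim N(\mathbf 0,R^2\mathbf I),\qquad \boldsymbol\nu_2-\boldsymbol\nu_1\sim N(\mathbf 0,s^2\mathbf I).
$$

We have $P(\|\mathbf B\|>3\lambda)\le e^{-q/2}$ (see Davidson and Szarek 2001). Together with Chebyshev's inequality, this shows that the prior gives $\mathcal N_d(D,\kappa)$ probability at least $1-C/d$. It suffices to bound the prior average of the error rate as $R\to\infty$.

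*Reduction.* Let $(\mathbf u,\mathbf v)$ be the test point, with uniform label $y$. Put $\mathbf e=\mathbf u/\|\mathbf u\|$ and $\mathbf w=\mathbf B\mathbf u$. Let $\mathbf U_j$ be the $n\times q$ matrix of the first $q$ coordinates of $S_j$. Condition on $\mathbf u,\mathbf U_1,\mathbf U_2$ and $\mathbf B(\mathbf I-\mathbf e\mathbf e')$, which are independent of $y$. Then $\mathbf w\sim N(\mathbf 0,t^2\mathbf I)$, where $t^2=\lambda^2\|\mathbf u\|^2/q$.

Given $\boldsymbol\nu_j$, the rest of $S_j$ follows a normal linear regression with parameter $\mathbf w$. It is a function of $\boldsymbol\nu_j$, the least squares estimate of $\mathbf w$, and independent residuals. The estimate has dispersion matrix $\sigma_j^2\mathbf I$, where $\sigma_j=\|\mathbf u\|/\|\mathbf U_j\mathbf e\|$.

Put $\sigma=\min(1,\sigma_1,\sigma_2)$. Using independent auxiliary variables, we can therefore generate $S_j$ from $\boldsymbol\nu_j$ and

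$$
\mathbf b_j=\mathbf w+\sigma\boldsymbol\zeta_j,
$$

where $\boldsymbol\zeta_1,\boldsymbol\zeta_2$ are independent standard normal vectors. Put $\mathbf a_j=\mathbf v-\boldsymbol\nu_j$. Then

$$
\mathbf a_y=\mathbf w+\boldsymbol\xi,\qquad
\mathbf a_{3-y}=\mathbf w+\boldsymbol\xi+\boldsymbol\delta,\qquad
\boldsymbol\delta\sim N(\mathbf 0,s^2\mathbf I).
$$

As $R\to\infty$, we may replace $\mathbf v$ by a vector independent of $(y,\mathbf a_1,\mathbf b_1,\mathbf a_2,\mathbf b_2)$, at a total variation cost tending to zero. Condition also on this vector, the auxiliary variables and the seed. The score of class $j$ is now a function of $(\mathbf a_j,\mathbf b_j)$. Let $\mathbb P_y$ be the joint law of these four vectors given $y$.

*An approximation.* Put $\varepsilon=1$ if $y=1$ and $\varepsilon=-1$ if $y=2$, and let $r=\varepsilon s/(\sqrt2\sigma)$. Suppose for now that $s\le1/2$, $t\ge2$ and $|r|\le1/2$. Let $\mathbb Q_y$ be the law under which, independently in each of the $p$ coordinates,

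$$
a_1=w+\xi+\frac{s}{\sqrt2}X_1,\quad b_1=w+\sigma X_2,\quad
a_2=w+\xi+\frac{s}{\sqrt2}Y_1,\quad b_2=w+\sigma Y_2 .
$$

Here $X_1,X_2,Y_1,Y_2$ are jointly normal, have mean zero and unit variances, and are independent of $(w,\xi)$. Their only nonzero correlations are $\mathrm{Cov}(X_1,Y_2)=r$ and $\mathrm{Cov}(X_2,Y_1)=-r$.

Compare $\mathbb P_y$ and $\mathbb Q_y$ in the variables

$$
\frac{a_2-a_1}{s},\qquad\frac{b_2-b_1}{\sqrt2\sigma},\qquad
\frac{a_1+a_2-b_1-b_2}2,\qquad\frac{b_1+b_2}{2t}.
$$

Under both laws, their means are zero and their variances are $1$, $1$, $1+s^2/4+\sigma^2/2$ and $1+\sigma^2/(2t^2)$. Under both laws, the $(1,3)$ covariance is $\varepsilon s/2$ and the $(3,4)$ covariance is $-\sigma^2/(2t)$.

Under $\mathbb P_y$, all other covariances vanish, so the smallest eigenvalue of the dispersion matrix is at least $1/2$. Under $\mathbb Q_y$, the only other nonzero covariances are $-\varepsilon s/(2t)$ in position $(1,4)$ and $\varepsilon s^2/(2\sqrt2\sigma)$ in position $(2,3)$.

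The distance between $N(\mathbf 0,\boldsymbol\Sigma_1)$ and $N(\mathbf 0,\boldsymbol\Sigma_2)$ is at most $\frac32\|\boldsymbol\Sigma_1^{-1/2}\boldsymbol\Sigma_2\boldsymbol\Sigma_1^{-1/2}-\mathbf I\|_F$ (see Devroye et al. 2018). Hence $\mathbb P_y$ and $\mathbb Q_y$ are within $C\sqrt p\,(s/t+s^2/\sigma)$ of each other.

Under $\mathbb Q_y$, the law of $(\mathbf w,\boldsymbol\xi)$ does not depend on $y$. Conditioning on it and applying Lemma 3 gives $|\mathbb Q_1(\phi=1)-\mathbb Q_2(\phi=1)|\le C|r|$. Since $s=3D/(2\sqrt p)$, we obtain

$$
|\mathbb P_1(\phi=1)-\mathbb P_2(\phi=1)|\le C\left(\frac1t+\frac1{\sigma\sqrt p}\right). \tag{4}
$$

If one of the provisional conditions on $s,t,r$ fails, (4) holds trivially with a larger $C$. Finally,

$$
\mathbb E\,t^{-2}=\frac{q}{\lambda^2(q-2)},\qquad
\mathbb E\,\sigma^{-2}\le1+\frac{2n}{q-2}.
$$

The conditional error rate is $\frac12-\frac12\{\mathbb P_1(\phi=1)-\mathbb P_2(\phi=1)\}$. Taking expectations in (4) proves (a).

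(b) Both classifiers are affine invariant, so we take $\boldsymbol\Sigma=\mathbf I$. Given $\mathbf x$ and the sample mean $\bar{\mathbf x}_j$, the squared sample Mahalanobis distance from class $j$ is distributed as $\|\mathbf x-\bar{\mathbf x}_j\|^2(n-1)/\chi^2_{n-d}$. If $n/d^2\to\infty$, it therefore equals

$$
\|\mathbf x-\boldsymbol\mu_j\|^2+O_P\big(d/\sqrt n+d^2/n\big)=\|\mathbf x-\boldsymbol\mu_j\|^2+o_P(1),
$$

uniformly over the model. Under either class, $\|\mathbf x-\boldsymbol\mu_1\|^2-\|\mathbf x-\boldsymbol\mu_2\|^2$ is normal with standard deviation at least $2D$. So the classifier agrees with the Bayes rule with probability tending uniformly to one.

If $n/d\to\infty$, the sample means converge in Euclidean norm and the pooled dispersion matrix converges in operator norm. The unit normal vector of the LDA hyperplane and its offset from the midpoint of the means then converge to those of the Bayes hyperplane, which gives the last assertion. □

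## References

Alon, N., Livni, R., Malliaris, M., Moran, S. (2019). Private PAC learning implies finite Littlestone dimension. In *Proceedings of the 51st ACM Symposium on Theory of Computing* (pp. 852–860).

Aschenbrenner, M., Dolich, A., Haskell, D., Macpherson, D., Starchenko, S. (2016). Vapnik–Chervonenkis density in some theories without the independence property, I. *Transactions of the American Mathematical Society, 368*, 5889–5949.

Audibert, J.-Y., Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics, 35*, 608–633.

Davidson, K. R., Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the geometry of Banach spaces* (Vol. 1, pp. 317–366). Amsterdam: North-Holland.

Devroye, L., Györfi, L., Lugosi, G. (1996). *A probabilistic theory of pattern recognition*. New York: Springer.

Devroye, L., Mehrabian, A., Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

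Dutta, S., Ghosh, A. K. (2012). On robust classification using projection depth. *Annals of the Institute of Statistical Mathematics, 64*, 657–676.

Dutta, S., Sarkar, S., Ghosh, A. K. (2016). Multi-scale classification using localized spatial depth. *Journal of Machine Learning Research, 17*. arXiv:1504.03804.

Fukunaga, K., Hayes, R. R. (1989). Effects of sample size in classifier design. *IEEE Transactions on Pattern Analysis and Machine Intelligence, 11*, 873–885.

Ghosh, A. K., Chaudhuri, P. (2005). On maximum depth and related classifiers. *Scandinavian Journal of Statistics, 32*, 327–350.

Goldberg, P. W. (2006). Some discriminant-based PAC algorithms. *Journal of Machine Learning Research, 7*, 283–306.

Hadar, U., Liu, J., Polyanskiy, Y., Shayevitz, O. (2019). Communication complexity of estimating correlations. In *Proceedings of the 51st ACM Symposium on Theory of Computing* (pp. 792–803).

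Li, J., Cuesta-Albertos, J. A., Liu, R. Y. (2012). DD-classifier: Nonparametric classification procedure based on DD-plot. *Journal of the American Statistical Association, 107*, 737–753.

Long, P. M., Servedio, R. A., Simon, H. U. (2007). Discriminative learning can succeed where generative learning fails. *Information Processing Letters, 103*, 131–135.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis, 12*, 211–227.

Paindaveine, D., Van Bever, G. (2015). Nonparametrically consistent depth-based classifiers. *Bernoulli, 21*, 62–82.

Pollack, R., Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I, 316*, 573–577.

Vapnik, V. N. (1998). *Statistical learning theory*. New York: Wiley.

Yang, Y. (1999). Minimax nonparametric classification, Part I: Rates of convergence. *IEEE Transactions on Information Theory, 45*, 2271–2284.

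Zuo, Y., Serfling, R. (2000). General notions of statistical depth function. *Annals of Statistics, 28*, 461–482.
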